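# Cycles of the Shadow Vertex Algorithm Through Almost All Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Borgwardt and Joas showed that the shadow vertex algorithm, with ties broken arbitrarily, can cycle in the degeneracy classes $D(p,\cdot,\beta)$ with $\beta\le n-3$. We ask how long such a cycle can be. If the start vector and the objective are linearly independent, a cycle has at most $\binom{p-\beta}{n-\beta}$ bases. For all sufficiently large $s=\min(n-\beta,\,p-n)$ we construct problems on which suitable choices in the ties give a single cycle through all but a fraction $2^{-\Omega(s)}$ of this number. The bound is never attained exactly, and for $\beta=n-3$, $p\ge n+15$ a constant fraction is always missed.

## Introduction

Our subject is the linear program

$$\max\ v^Tx\quad\text{s.t.}\quad a_1^Tx\le 1,\dots,a_m^Tx\le 1,\qquad v,x,a_j\in\mathbf R^n,$$

together with a start vector $u$. We assume throughout that $u$ and $v$ are linearly independent.

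Borgwardt and Joas [4] sort the degenerate problems of this form into classes $D(p,\cdot,\beta)$. Roughly, $p$ restrictions are active at a vertex, and some objective between $u$ and $v$ is a positive combination of only $\beta$ of them. They allow arbitrary choices in ties, exclude cycling for $\beta\ge n-2$, and give cycling examples for every $\beta\le n-3$. In every dimension their cycles use only three rows of the tableau. The one they compute in full has six bases.

Put

$$k=n-\beta,\qquad d=p-n,\qquad N=k+d,\qquad s=\min(k,d).$$

At least $\beta$ vectors stay in the basis during a cycle, so it has at most $\binom Nk$ bases. We show that this crude count is almost the truth.

* For large $s$ there are cycles with at least $(1-2^{-c_0s})\binom Nk$ bases (Theorem 1).
* Whenever $k\ge3$, $d\ge2$ and $N\ge6$, there are cycles with at least $c_1\binom Nk$ bases (Theorem 2).
* For $k\ge 3$ no cycle has $\binom Nk$ bases. For $k=3$, $N\ge18$ none has more than $\frac{809}{810}\binom N3$ (Theorem 3).

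Here $c_0,c_1>0$ are absolute constants. As in [4], the choices in the ties are part of the example. We make no claim about any particular tie-breaking rule.

The first cycles of the simplex method are due to Hoffman [9] and Beale [2]. Klee and Kleinschmidt [11] discuss cycling of the parametric variant. Hall and McKinnon [8] study the smallest examples, while Zörnig [15] and Avis, Kaluzny and Titley-Péloquin [1] give systematic constructions. The question of how many distinct bases a simplex cycle can contain is taken up in Kaluzny's thesis [10]. For the least-index criss-cross method, Fukuda and Kaluzny [6] obtain paths whose length has the order of the number of bases when the dimension is fixed. For cycles, the corresponding order of magnitude follows from duplicating restrictions (part 2). Our main point is a fraction that tends to one as the dimension grows. We know of no earlier construction in which it stays bounded away from zero.

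Part 1 reduces the question to sign patterns, and part 2 supplies small building blocks. Part 3 joins them so that almost every basis exchange, admissible or not, can be imitated by boundedly many admissible pivot steps. The long cycle is assembled in part 4. Part 5 contains the upper bounds.

## 1. The Shadow Vertex Algorithm at a Critical Point

### 1.1 Pivot Steps and Degeneracy Classes

With respect to the current basis write $v=\sum\alpha_ia_i$, $u=\sum\eta_ia_i$ and $a_j=\sum\gamma_{ij}a_i$. Let $\Psi_j=1-a_j^Tx$ be the slacks. The leaving index $i$ minimizes $-\eta_i/\alpha_i$ subject to $\alpha_i<0$. The entering index $j$ maximizes $\Psi_j/\gamma_{ij}$ subject to $\gamma_{ij}<0$. Any choice is allowed in a tie.

Let $\mu$ be the minimum ratio. Then $u+\mu v$ lies in the cone of both the old and the new basis, and $\mu$ never decreases. A **cycle** is a closed sequence of pivot steps through pairwise distinct bases.

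A boundary polytope is the convex hull of the vectors $a_j$ active at a vertex. In a problem of class $D(p,\cdot,\beta)$ one considers the boundary polytopes that meet the cone spanned by $u$ and $v$. The largest number of vectors spanning one of them is $p$. The smallest number of these vectors needed to represent a point of such an intersection is $\beta\ge1$. The class is $D(p,i,\beta)$ if any $n$ vectors of each of these polytopes are linearly independent.

The standing assumption of [4] is:

$$\text{Each of } u,v \text{ is linearly independent together with any } n-1 \text{ of the } a_j. \tag{1.1}$$

### 1.2 Reduction to Signs

**Definition 1:** *A $(k,d)$-configuration consists of $N=k+d$ vectors $b_j$, $j\in E$, spanning $\mathbf R^k$, and a target $z\in\mathbf R^k$. If $S+j$ is a basis, $\sigma(S,j)$ denotes the sign of the coefficient of $b_j$ in the representation of $z$ in this basis. A pivot step $S+i\to S+j$ is admissible if*

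$$\sigma(S,i)=-1,\qquad \sigma(S,j)=+1. \tag{1.2}$$

*The configuration is **generic** if any $k$ of the vectors $b_j,z$ are independent. It is **startable** if $-z$ is interior to the cone of the $b_j$.*

Here $S+j$ means $S\cup\{j\}$. Condition (1.2) says exactly that $\alpha_i<0$ and $\gamma_{ij}<0$. So these are also the steps of the ordinary simplex method, with a free choice of improving pivots, at a totally degenerate vertex. Replacing $z$ by $-z$ reverses all steps.

A given cycle and startability both survive small perturbations. They also survive two kinds of **padding**. We may add a vector, which raises $d$. Or we may add a coordinate, put its unit vector into every basis and give $z$ the new entry $-1$, which raises $k$.

**Lemma 1:** *Every cycle of a $D(p,\cdot,\beta)$-problem gives a cycle of the same length in a generic $(k,d)$-configuration. In particular its length is at most $\binom Nk$.*

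*Proof.* Along a cycle the vertex and $\mu$ are constant. Each leaving vector has coefficient zero in $u+\mu v\ne0$. Hence this vector has the same representation in all bases of the cycle, and its support has at least $\beta$ elements. Factor out the span of the support, keep the other active vectors, and take the image of $v$ as target. Then pad and perturb. $\square$

**Lemma 2:** *Let a startable $(k,d)$-configuration have a cycle, and let $\beta\ge1$. Then there is a $D(p,i,\beta)$-problem with $m=p$ which satisfies (1.1) and has a cycle of the same length. The cycle can be reached from a basis whose cone contains $u$ in its interior.*

*Proof.* In $\mathbf R^n=\mathbf R^k\times\mathbf R^\beta$ consider the hyperplane on which the last $\beta$ coordinates sum to $1$. As restriction vectors take the $\beta$ vectors $(0,e_l)$ and points $a_j$ of this hyperplane that project to the $b_j$. Let $v$ project to $z$. Perturb the $a_j$ within the hyperplane, and perturb $v$, so that any $n$ of these $p+1$ vectors are independent. All restrictions are active at one vertex.

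Choose $w$ in the relative interior of the convex hull of the $(0,e_l)$, outside every span of fewer than $\beta$ restriction vectors. Perturb $v$ once more, so that it is outside every span of $w$ and fewer than $\beta$ restriction vectors. Put $u=w-\delta v$ with small $\delta>0$. Then (1.1) holds and the class is $D(p,i,\beta)$.

Consider a basis containing all $(0,e_l)$. Each of its other rows has $-\eta_i/\alpha_i=\delta$. A row of some $(0,e_l)$ with negative $\alpha$-entry has a larger ratio. All slacks vanish. So every step (1.2) is allowed for the shadow vertex algorithm.

Finally apply Bland's rule [3] to the target $-z$, beginning on the cycle. By startability it ends in a basis $T_0$ in which all coefficients of $z$ are negative. The reversed path leads from $T_0$ to the cycle. For small $\delta$, the vector $u$ has only positive coefficients in the basis formed by $T_0$ and the $(0,e_l)$. $\square$

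## 2. Rings and Wheels

We first lengthen cycles by duplication, using the Euler tour argument known from de Bruijn sequences.

Let $U_1,\dots,U_\ell$ be distinct $r$-sets in cyclic order. Suppose that consecutive sets differ by one exchange and that no element belongs to all of them. Replace each element by $h$ copies. A **lift** of $U_i$ selects one copy of each of its elements. A step goes from a lift of $U_i$ to a lift of $U_{i+1}$ and keeps the copies of the common elements.

**Lemma 3:** *These steps contain a cycle through all $\ell h^r$ lifts.*

*Proof.* Take as nodes the pairs consisting of an index $i$ and a lift of $U_i\cap U_{i+1}$. Regard each lift of $U_i$ as an arc from its restriction at $i-1$ to its restriction at $i$. Every node has indegree and outdegree $h$. The digraph is strongly connected, since in one round every copy is chosen anew. An Euler tour gives the cycle. $\square$

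**Lemma 4:** *For $r\ge3$ and $h\ge1$ there are two startable configurations with $2rh$ vectors. The first has $k=r$ and a cycle of length $2rh^r$. The second has $d=r-1$ and a cycle of length $2rh^{r-1}$.*

*Proof.* With indices modulo $r$ define a **ring** in $\mathbf R^r$ by

$$f_i=e_{i+1}-3e_i,\qquad g_i=e_{i+1}-2e_i,\qquad z=(1,\dots,1)^T.$$

It is startable, because the $g_i$ are independent and sum to $-z$. Put

$$S_i=\{g_i\}\cup\{f_l:l\ne i-1,i\},\qquad S_i'=\{g_{i+1}\}\cup\{f_l:l\ne i-1,i\}.$$

The set $S_i$ is independent and has a positive normal $y$, with $y_{i+1}=2y_i$ and $y_{l+1}=3y_l$ for $l\ne i-1,i$. Hence $\sigma(S_i,f_i)=-1$ and $\sigma(S_i,g_{i+1})=+1$. The set $S_i'$ has the normal $e_i$, so $\sigma(S_i',g_i)=-1$ and $\sigma(S_i',f_{i-1})=+1$. This gives the steps

$$S_i+f_i\ \to\ S_i+g_{i+1}=S_i'+g_i\ \to\ S_i'+f_{i-1}=S_{i+1}+f_{i+1},$$

which form a cycle of length $2r$. Take $h$ copies of each vector and apply Lemma 3. This is the first configuration.

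The second is its Gale dual $b_j^*,z^*\in\mathbf R^{2rh-r+1}$. By definition, the value lists $(y^Tb_j^*,\,y^Tz^*)$ are exactly the solutions $(\lambda_j,\lambda_0)$ of $\sum\lambda_jb_j=\lambda_0z$. The complement $E\setminus S$ is a dual basis exactly if $S$ together with $z$ is a basis.

A representation $z=\sum_{j\in T}\alpha_jb_j$ gives a functional that vanishes on $E\setminus T$, is $1$ on $z^*$, and is $\alpha_j$ on $b_j^*$. For a basis $T$ and $\alpha_j\ne0$ it follows that

$$\sigma^*(E\setminus T,j)=\sigma(T-j,j). \tag{2.1}$$

Thus the complements of the lifts of $S_1,S_1',S_2,S_2',\dots$, taken in reverse order, are joined by admissible steps. Lemma 3, applied to these $(r-1)$-sets, gives the cycle. Finally $\sum_j(-z^Tb_j)\,b_j^*+rz^*=0$, and each $-z^Tb_j$ is $1$ or $2$. So the dual is startable. $\square$

For $r=3$ we call these configurations **wheels**. The underlying cycle runs through the consecutive triples of $f_1,g_1,f_2,g_2,f_3,g_3$. This is the pattern of the six-step cycle in [4]. For each consecutive pair, the preceding vector has sign $-1$ and the following vector has sign $+1$.

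We distinguish two families of subsets, or states, of a wheel:

| kind | rank $t$ | active states | ready states | number $L$ of active states |
|---|---|---|---|---|
| first | $3$ | lifted consecutive triples | lifted consecutive pairs | $6h^3$ |
| second | $6h-2$ | complements of lifted consecutive pairs | complements of lifted consecutive triples | $6h^2$ |

By Lemma 3 and (2.1), both kinds have the following properties.

**(W1)** Every ready state can be made active by adding an element of either prescribed sign.

**(W2)** Every active state can be made ready by removing an element of either prescribed sign.

**(W3)** One cycle passes through all active states. Each active state can be reached from any other in at most $8$ steps through active states.

For the last claim note that three steps replace all copies, and that the position on the hexagon has period six.

## 3. Many Wheels Within One Boundary Polytope

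Let $s$ be large, and put

$$h=\lfloor N/(2s)\rfloor,\qquad B=3\lfloor s/18\rfloor,\qquad q=\lfloor 2^{-15}B/3\rfloor .$$

Partition $E$ into blocks $W_1,\dots,W_B$ of size $6h$ and a remainder $W_{B+1}$. The remainder has at least $N/2$ elements. The first $B$ blocks will be wheels, of the first kind if $k\le d$ and of the second kind otherwise. Divide them into three consecutive groups $G_1,G_2,G_3$ of equal size.

Suppose that each $j\in E$ carries a vector $w_j\in\mathbf R^k$. For an ordered subset $A$ of a block with $|A|\le k$, let $\det A$ be the determinant of the first $|A|$ coordinates of its vectors, with $\det\emptyset=1$. Assume that none of these determinants vanishes, and put

$$\tau(A,j)=\operatorname{sgn}\frac{\det A}{\det(A,j)} .$$

By Cramer's rule, this is the sign of Definition 1 for the block truncated to $|A|+1$ coordinates, with target $e_{|A|+1}$.

For a $(k-1)$-set $S$ let $n_b=|S\cap W_b|$, let $c$ be the number of its elements in the blocks of $G_1$, and put

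$$\kappa_b(S)=(-1)^{n_{b+1}+\dots+n_{B+1}}\cdot(-1)^{\lfloor c/2\rfloor}.$$

The first factor is a parity rule as in the Klee–Minty cube [12]. The second will let us reverse the signs in every block, including the last one. Both depend only on the numbers $n_b$.

**Lemma 5:** *There is a generic $(k,d)$-configuration with*

$$\sigma(S,j)=\kappa_b(S)\,\tau(S\cap W_b,j)\qquad\text{for all } j\in W_b\setminus S. \tag{3.1}$$

*Proof.* Identify $\mathbf R^k$ with the space of linear functionals on polynomials of degree less than $k$. For small $\theta>0$ choose increasing nodes $x_b=b\theta$ for $b\le B/3$ and $x_b=b/\theta$ for $b>B/3$. With $S$ associate the polynomial

$$P(x)=\prod_b(x-x_b)^{n_b}.$$

As $\theta\to0$, a positive multiple of $P$ tends to $(-1)^{k-1-c}x^c$. Define the target by $z(x^c)=(-1)^{k-1-c+\lfloor c/2\rfloor}$ for $0\le c<k$. Fix $\theta$ so small that $z(P)$ has sign $(-1)^{\lfloor c/2\rfloor}$ for every $S$.

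Let $\partial_{b,l}$ be the functional that gives the $l$-th Taylor coefficient at $x_b$. For $j\in W_b$ put

$$b_j=\sum_{l=0}^{k-1}(w_j)_{l+1}\,\varepsilon^l\,\partial_{b,l}.$$

For $A\subset W_b$, multilinearity gives

$$\bigwedge_{j\in A}b_j=\varepsilon^{\binom{|A|}2}\bigl(\det A\cdot\partial_{b,0}\wedge\dots\wedge\partial_{b,|A|-1}+O(\varepsilon)\bigr). \tag{3.2}$$

Fix $S$ and $j\in W_b\setminus S$. Order $S$ by blocks, with $A=S\cap W_b$ last. Let $\Omega$ be the correspondingly ordered wedge product of all $\partial_{b',l}$ with $l<n_{b'}$. These $k-1$ functionals are independent by Hermite interpolation, and they vanish on $P$. Hence $\Omega\wedge\lambda=\lambda(P)\,\omega$ for every functional $\lambda$, with a fixed $\omega\ne0$.

By (3.2), the determinants of $(S,z)$ and $(S,b_j)$ are therefore nonzero for small $\varepsilon>0$. Their quotient is

$$\varepsilon^{-n_b}\left(\frac{\det A}{\det(A,j)}\cdot\frac{z(P)}{\partial_{b,n_b}(P)}+O(\varepsilon)\right),$$

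and its sign is $\sigma(S,j)$. The number $\partial_{b,n_b}(P)=\prod_{b'\ne b}(x_b-x_{b'})^{n_{b'}}$ has sign $(-1)^{n_{b+1}+\dots+n_{B+1}}$. This proves (3.1). $\square$

We now choose the $w_j$.

**Step 1:** In each of $W_1,\dots,W_B$ let the first $t$ coordinates form a wheel with target $e_t$.

**Step 2:** Consider the $k$-sets $T$ with $t-1$ elements in each wheel and $t'=k-B(t-1)$ elements in the remainder. They exist, since $1\le t'\le|W_{B+1}|$ for both kinds. For such $T$ and $i\in T\cap W_b$, the sign $\kappa_b(T-i)$ depends only on $b$. Call it $\bar\kappa_b$.

In each wheel select a ready state. Its vectors are independent together with $e_t$. Change coordinates, keeping $e_t$, so that their sum is $-\bar\kappa_be_{t-1}$. In the remainder choose $t'$ independent vectors of $\mathbf R^{t'}$ with sum $-\bar\kappa_{B+1}e_{t'}$.

**Step 3:** Fill in all other entries arbitrarily. Perturb so that no $\det A$ vanishes, and apply Lemma 5.

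By (3.1), the elements selected in Step 2 form a basis in which all coefficients of $z$ are negative. So the configuration is startable. We keep it fixed until Theorem 1 is proved. Every $k$-subset of $E$ is a basis.

A wheel is active or ready in a basis $T$ if its intersection with $T$ is such a state. We call $T$ **good** if each group has at least $q$ active and $q$ ready wheels. We call it **very good** if the same holds with $4q$.

**Lemma 6:** *Let $T$ be good, $i\in T$ and $j\notin T$. Then $T-i+j$ can be reached from $T$ in at most $82$ admissible steps.*

*Proof.* We use three operations.

*Rotation.* An active wheel can be brought into any active state in at most $8$ steps, without changing anything else. Indeed $\kappa_b$ is the same in all these steps, so the steps of (W3) are either all admissible or all admissible in reverse.

*Transfer.* Given an active and a ready wheel, one step makes the first ready and the second active. This follows from (W1) and (W2), because the two factors $\kappa$ do not depend on which elements are chosen.

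A transfer can later be undone in at most $17$ steps, whatever has happened in other blocks. Rotate the second wheel to its old ready state plus an element with $\sigma=-1$. Pivot this element out in favour of the first wheel. Then rotate the first wheel to its old state.

*Switch.* Let $W_b$ be the block of $i$ or of $j$. Choose two active wheels in $G_1$ and two ready wheels in $G_2$, avoiding the blocks of $i$ and $j$. Since $q\ge5$, we can choose each pair on one side of $W_b$ in the order of the blocks. Two transfers lower $c$ by $2$ and change $n_{b+1}+\dots+n_{B+1}$ by an even number. They therefore reverse $\kappa_b$.

Now choose a ready wheel $H$ in $G_3$ that contains neither $i$ nor $j$. If $\sigma(T-i,i)=+1$, make a switch for the block of $i$. Then let $i$ leave and let an element of $H$ enter, using (W1). Undo the switch if one was made.

Next, if $\sigma(T-i,j)=-1$, make a switch for the block of $j$. Rotate $H$ to its old ready state plus an element with $\sigma=-1$, and replace that element by $j$. Again undo the switch if one was made.

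The result is $T-i+j$. We used at most $(2+1+34)+(2+8+1+34)=82$ steps. $\square$

**Lemma 7:** *The fraction of bases that are not very good is $O(\sqrt s\,e^{-q})$. Any two very good bases are connected by single exchanges, not necessarily admissible, through good bases.*

*Proof.* Select each element independently with probability $k/N$. Mark the selected elements if $k\le d$, and the others if $k>d$. Each element is marked with probability $s/N$, and $1/4<hs/N\le1/2$. So a class of $h$ copies has no mark with probability at least $1/2$, and exactly one mark with probability at least $1/8$.

Thus a wheel is active with probability at least $2^{-12}$, and likewise ready. Each of the six relevant counts is binomial with mean at least $8q$. By Chernoff's bound it is below $4q$ with probability at most $e^{-q}$.

The size of the selected set has mode $k$ and variance at most $s$. By Chebyshev's inequality it equals $k$ with probability $\Omega(1/\sqrt s)$. Conditioning on this event proves the first claim.

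Let $T,T'$ be very good. Choose a set $Q$ consisting of $q$ active and $q$ ready wheels of $T$ in each group. Choose such a set $Q'$ for $T'$, disjoint from $Q$. Requiring agreement with $T$ on $Q$ and with $T'$ on $Q'$ prescribes at most $36q\le s$ marked elements and at most $N/2\le N-s$ unmarked ones. Hence some basis $T''$ meets both requirements. Go from $T$ to $T''$ without touching $Q$, and then to $T'$ without touching $Q'$. $\square$

## 4. Construction of the Long Cycles

**Definition 2:** *Two bases belong to the same **cell** if they have the same active wheels and agree in all other blocks. Two cells are adjacent if they contain bases that differ by one exchange.*

Being good or very good depends only on the cell. The cell of $T-i+j$ is determined by the cell of $T$, by $i$ and $j$, and by the states of their two blocks in $T$. So a cell has at most $N^2L^2$ neighbours.

Inside a cell the number of elements in each block is constant. By (W3) and (3.1), the cell is spanned by a Cartesian product of directed $L$-cycles, one for each active wheel.

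Write $\mathbf Z_M$ for the directed cycle of length $M$. If $L$ divides $M$, then $\mathbf Z_M\times\mathbf Z_L$ has a Hamiltonian cycle: alternate $L-1$ steps in the second factor with one step in the first (see [14] for the general criterion). Apply this repeatedly within each group. A good cell is then spanned by a directed torus

$$\mathbf Z_{M_1}\times\mathbf Z_{M_2}\times\mathbf Z_{M_3},\qquad M_g\ge L^q, \tag{4.1}$$

whose $g$-th coordinate describes the states in $G_g$. We have to cross such a torus while avoiding a few bases that are needed elsewhere.

**Lemma 8:** *Let $y,y'$ be points and $X$ a subset of the torus (4.1), with $|X|<\xi\le\min(M_1,M_2)$. Suppose that $y$ and $y'$ differ from each other, and from all points of $X$, both in the first and in the second coordinate. Then a path from $y$ to $y'$ avoids $X$ and has at least $(M_1-\xi)(M_2-\xi)(M_3-1)$ points.*

*Proof.* Call a value of the first or second coordinate free if no point of $X\cup\{y'\}$ has it there. Both values of $y$ are free. We may assume $y_3=0$.

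Sweep the plane $0$ as follows. Increase the first coordinate until all its free values have been visited. Then increase the second coordinate to its next free value and repeat. Stop after the last free row. Both coordinates are now free again, so we can increase the third coordinate and sweep the next plane.

Do this for the planes $0,\dots,M_3-2$. Every point visited has a free coordinate. Hence we have avoided $X$ and the line $(y_1',y_2',\cdot)$, and we have already visited enough points.

In the last plane increase the first coordinate to $y_1'$ and then the second to $y_2'$. Finally follow the unused line to $y'$. None of these three segments meets $X$. $\square$

**Theorem 1:** *There are absolute constants $c_0>0$ and $s_0$ with the following property. Let $\beta\ge1$ and $s=\min(n-\beta,p-n)\ge s_0$. Then there is a $D(p,i,\beta)$-problem satisfying (1.1) on which the shadow vertex algorithm, with suitable choices in ties, has a cycle of length at least*

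$$(1-2^{-c_0s})\binom{p-\beta}{n-\beta}.$$

*The cycle can be reached from a basis whose cone contains $u$ in its interior.*

*Proof.* By Lemma 2 it suffices to find the cycle in the configuration of part 3.

**Step 1: Ordering the cells.** By Lemma 7, one component of the graph of good cells contains all very good cells. It has at least three vertices, since a wheel has at least six ready states. By a theorem of Sekanina [13], the vertices of a connected graph of this size can be ordered cyclically so that consecutive ones have distance at most $3$. Let $C_1,\dots,C_\ell$ be such an order of the component.

**Step 2: Routes.** From any basis of a good cell we can reach any adjacent cell in at most $16+82$ steps. We rotate the at most two active wheels concerned and apply Lemma 6.

Hence there is a path $R_i$ of at most $300$ steps from $C_i$ to $C_{i+1}$, which we call a route. Shorten it so that it repeats no basis, meets $C_i$ only at its beginning, and meets $C_{i+1}$ only at its end.

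A route that meets a given cell begins within distance $300$ of it, and different routes begin in different cells. So every cell, good or not, contains at most

$$\xi=301\,(N^2L^2+1)^{300}$$

bases of routes, counted with multiplicity. We have $N<4sh\le sL$, $L\ge6$ and $q=\Omega(s)$. For $s\ge s_0$, uniformly in $L$, this gives

$$602\,\xi L^{600-q}<1,\qquad 3\xi L^{-q}\le2^{-q}. \tag{4.2}$$

**Step 3: Separating the routes.** A route touches at most $600$ blocks. In each group at least $q-600$ wheels are therefore active and untouched along it. We may give these wheels any active states, held fixed along the route. By (3.1), the result is again an admissible path through the same cells.

Treat the routes one after another, and choose these states uniformly and independently. A given basis of the current route agrees on $G_1$ with a given earlier basis with probability at most $L^{600-q}$. The same holds for $G_2$. At most $301\xi$ such pairs lie in a common cell. By (4.2), some choice avoids all these agreements.

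In the end, bases of different routes that lie in one cell differ both on $G_1$ and on $G_2$. In particular the routes are disjoint.

**Step 4: Filling the cells.** In $C_i$ let $y$ be the end of $R_{i-1}$ and $y'$ the beginning of $R_i$. Let $X$ consist of all other bases of routes in $C_i$. These belong to routes other than $R_{i-1}$ and $R_i$, so Lemma 8 applies. By (4.2), its path misses at most a fraction $2^{-q}$ of $C_i$.

These paths and the routes form one cycle. By Lemma 7 it misses at most a fraction $2^{-q}+O(\sqrt s\,e^{-q})$ of all $\binom Nk$ bases. This is at most $2^{-c_0s}$ for suitable $c_0$ and $s_0$. $\square$

**Theorem 2:** *There is an absolute constant $c_1>0$ such that, whenever $\beta\ge1$, $k\ge3$, $d\ge2$ and $N\ge6$, the conclusion of Theorem 1 holds with the length $c_1\binom Nk$.*

*Proof.* By Theorem 1 we may assume $s<s_0$. If $N\le2s+1$, then $N$ is bounded and $k,d\ge3$, so a padded six-step cycle suffices.

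Otherwise use Lemma 4. Take the first configuration with $r=k$ if $k\le d$, and the second with $r=d+1$ if $k>d$. Put $h=\lfloor N/(2r)\rfloor\ge1$ and pad. The cycle has length at least

$$h^s\ge\left(\frac N{4s+4}\right)^s\ge(4s_0+4)^{-s_0}\binom Nk .$$

Now apply Lemma 2. $\square$

Remark: In $\mathbf R^4$, with $\beta=1$ and $p=6h+1$, a single wheel gives a cycle with $6h^3$ bases. This is more than one sixth of the upper bound.

## 5. Bases Which a Cycle Has to Miss

We use one fact about secondary polytopes [7], see also [5, Chapter 5]. A regular triangulation of $N$ points in general position in $\mathbf R^e$ has at least $N-e-1$ flips. Here a flip is a set $T$ of $e+2$ points such that the triangulation contains $T-i$ for every $i$ on one side of the Radon partition of $T$.

Call a basis **one-signed** if all coefficients of $z$ in it have the same sign. Such a basis lies on no cycle, by (1.2).

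**Lemma 9:** *Let $k\ge3$. A generic configuration without one-signed bases has at least $N-k+1$ bases from which no admissible step is possible.*

*Proof.* Modulo $z$, the circuits of the $b_j$ are the $k$-sets, signed by the coefficients of $z$. Since none is one-signed, the images lie in an open halfspace. After positive scaling they form an affine point set of dimension $k-2$ in general position. The $b_j$ lift these points in the direction $z$.

The upper facets of the lifted set form a regular triangulation. They are the sets $S$ with $\sigma(S,j)=-1$ for all $j\notin S$. Let $T$ be one of the at least $N-k+1$ flips. Then $T-i$ is an upper facet for all $i$ in one sign class of $T$. This class must be the negative one, because $\sigma(T-i,i)=-1$ for an upper facet. So whichever element leaves $T$, none can enter. $\square$

**Theorem 3:** *Let $k\ge3$. In a $D(p,\cdot,\beta)$-problem with linearly independent $u,v$, every cycle has fewer than $\binom Nk$ bases. If $k=3$ and $N\ge18$, it has at most $\frac{809}{810}\binom N3$ bases.*

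*Proof.* By Lemma 1 we may work in a generic configuration. The first claim follows from Lemma 9.

Let $k=3$, and let the cycle miss a fraction $\vartheta$ of all triples. Choose a uniformly random $\ell$-set $Z\subset E$. Let $F_r(\ell)$ be the expected number of pairs $S\subset Z$ for which exactly $r$ elements $j\in Z\setminus S$ have $\sigma(S,j)=+1$. Deleting one element of $Z$ gives

$$\ell F_0(\ell-1)=(\ell-2)F_0(\ell)+F_1(\ell).$$

Replacing $z$ by $-z$ reverses the cycle and turns $F_0(3)$ into $3-F_0(3)$. So we may assume $F_0(3)\le3/2$. Divide the identity by $\ell(\ell-1)(\ell-2)$ and sum. The sum telescopes to

$$\sum_{\ell=4}^{18}\frac{F_1(\ell)}{\ell(\ell-1)(\ell-2)}\le\frac{F_0(3)}6\le\frac14. \tag{5.1}$$

Consider a step $T\to T'$ of the cycle. Put $S=T\cap T'$, and let $\nu$ elements have $\sigma(S,\cdot)=-1$. We count two kinds of $\ell$-sets for this step:

* There are $\binom{\nu-1}{\ell-3}$ sets $Z\supset T$ in which $S$ has no positive element.
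* There are $\binom{\nu}{\ell-3}$ sets $Z\supset T'$ in which $S$ has exactly one positive element.

The second number is at least the first. In the second case the pair $(Z,S)$ determines $T'$, and hence the step. Summed over all steps, the first count is therefore at most $\binom N\ell F_1(\ell)$.

Suppose that all triples of $Z$ lie on the cycle. Then none is one-signed. By Lemma 9, at least $\ell-2$ of them admit no step within $Z$, and each of these contributes to the first count. Consequently

$$F_1(\ell)\ge(\ell-2)\left(1-\vartheta\binom\ell3\right).$$

Inserting this into (5.1) gives

$$\frac14\ge\sum_{\ell=4}^{18}\left(\frac1{\ell(\ell-1)}-\vartheta\,\frac{\ell-2}6\right)=\frac5{18}-\frac{45}2\,\vartheta .$$

Hence $\vartheta\ge1/810$. $\square$

Remark: If $k/d$ stays between two positive constants, one missed basis is already a fraction $2^{-O(s)}$. For large $s$ in this range, the longest cycle therefore misses a fraction $2^{-\Theta(s)}$, and only the constant $c_0$ in Theorem 1 can be improved.

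## Conclusion:

With arbitrary choices in ties, the longest cycle in $D(p,\cdot,\beta)$ has $(1-o(1))\binom{p-\beta}{n-\beta}$ bases as $n-\beta$ and $p-n$ both tend to infinity, at whatever rates. Linear independence of the restrictions and assumption (1.1) do not change this. By Definition 1 the same holds for the ordinary simplex method with a free choice of improving pivots: one cycle can pass through almost all bases of a totally degenerate tableau.

We have not tried to optimize $c_0$, $c_1$ or $s_0$. For the first cycling class, $\beta=n-3$, the best fraction lies asymptotically between $1/6$ and $809/810$, and its value remains open.
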